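# DOUBLY EXPONENTIAL BOUNDS FOR THE STRONG KKT MULTIPLIERS OF PIECEWISE LINEAR MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ansari Ardali and Nobakhtian proved that a Mangasarian–Fromovitz type qualification, stated through upper semi-regular convexificators, bounds the strong KKT multipliers at isolated and properly efficient solutions. We ask how small the bound is for the best convexificators satisfying their qualification. We consider inequality constrained problems whose data are maxima of minima of linear forms with integer coefficients of absolute value at most 8. For $n\ge100$ variables and $2\le p\le n/2$ objectives, the best bound is $2^{p^{\Theta(np)}}$ in the worst case, and $2^{2^{\Theta(np)}}$ if every minimum has at most two terms. The lower bounds hold with linear objectives. In contrast, $2^{O(n\log n)}$ suffices for one objective, or when the Clarke subdifferentials satisfy the qualification. Deciding whether some convexificators satisfy it is complete for the existential theory of the reals, already for two objectives.

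*AMS 2020 Subject Classification:* 90C29, 90C46, 49J52, 90C60.

*Key words:* strong KKT multipliers, convexificator, constraint qualification, lower bound, existential theory of the reals.

## 1. INTRODUCTION

A Karush–Kuhn–Tucker (KKT) multiplier of a multiobjective problem is called strong if it gives positive weight to every objective. Qualifications which produce such multipliers usually involve the objectives as well as the constraints; see Maeda [13].

Gauvin [9] showed that, for smooth scalar programs, the Mangasarian–Fromovitz condition characterizes nonempty bounded multiplier sets. Boundedness was later studied for Lipschitz programs [17] and for vector problems [8, 12]. Ansari Ardali and Nobakhtian [2, Theorems 3.11 and 3.13] proved that their qualification (CQ2) makes the set of strong multipliers nonempty and bounded at isolated and at properly efficient solutions.

These two theorems use upper semi-regular convexificators [7, 11]. A function has many of them, and they can be much smaller than its Clarke subdifferential. Thus (CQ2) may hold for well chosen convexificators when it fails for the Clarke subdifferentials. Both the multiplier set and its bound depend on the choice.

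In this work we determine how large the bound must be, in the worst case, after the best choice has been made. We treat inequality constrained max–min problems with small integer coefficients (Assumption 3.1). For $n\ge100$ and $2\le p\le n/2$, Theorem 3.10 constructs a problem to which both theorems of [2] apply, but for which every choice satisfying (CQ2) has a multiplier of norm at least $2^{p^{cnp}}$. Moreover, every choice, qualified or not, has a strong multiplier with a weight of at most $2^{-p^{cnp}}$. Here $c>0$ is an absolute constant. Theorem 3.13 shows that only the value of $c$ can be improved. The phenomenon occurs neither for one objective nor when the Clarke subdifferentials satisfy (CQ2) (Proposition 3.5). We also prove that deciding whether (CQ2) can be satisfied is $\exists\mathbb R$-complete. By comparison, the Fréchet and Clarke stationarity tests for max–min functions are coNP-complete and NP-complete, respectively, by Tian and So [18].

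We know of no earlier lower bound that is uniform over convexificators. The method has predecessors in discrete geometry. Encoding arithmetic in linear configurations is the basis of Mnëv's universality theorem [16], and was applied to nested polytopes in [6]. Repeated squaring yields doubly exponential coordinates in [10, 15], with matching upper bounds from real algebraic geometry. We show that the choice of convexificators can encode such arithmetic. Squaring gives only the exponent $2^{cnp}$. To reach $p^{cnp}$, we encode long products and combine them with the ill-conditioned matrices of Alon and Vu [1].

Section 2 fixes notation and states the results that we quote. Section 3 contains the construction, the lower and upper bounds, and the complexity result.

## 2. PRELIMINARIES

We identify $a\in\mathbb R^n$ with the linear form $a(x)=\langle a,x\rangle$. We write $\operatorname{co}$ for the convex hull, $e_k$ for the unit vectors and $\mathbf 1$ for the vector of ones.

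A closed set $D\subset\mathbb R^n$ is an *upper semi-regular convexificator* of $\varphi$ at $0$ if
$$\limsup_{t\downarrow0}\frac{\varphi(tv)-\varphi(0)}{t}\le\sup_{\xi\in D}\xi(v)\qquad\text{for all }v\in\mathbb R^n.$$
Below, "convexificator" always means a bounded set of this kind, as in [2, Assumption 3.1]. The Clarke subdifferential [4] of a Lipschitz function is an example.

We consider functions
$$\varphi(x)=\max_{A\in\mathcal A}\ \min_{a\in A}a(x),\tag{2.1}$$
where $\mathcal A$ is a nonempty finite family of nonempty finite sets, called *blocks*. Their convexificators are described by a separation argument familiar from the theory of exhausters [5].

**LEMMA 2.1.** *A compact set $D$ is a convexificator of (2.1) at $0$ if and only if $\operatorname{co}D$ meets $\operatorname{co}A$ for every block $A$.*

*Proof.* By homogeneity, $D$ is a convexificator exactly when $\min_{a\in A}a(v)\le\max_{\xi\in D}\xi(v)$ for all $A$ and $v$. This says that no $\operatorname{co}A$ can be strictly separated from $\operatorname{co}D$. □

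**THEOREM 2.2** ([3, Theorem 13.15]). *Consider a solvable system of strict polynomial inequalities in $\nu$ variables, of degree at most $h\ge2$, with integer coefficients of at most $\tau$ bits. It has a rational solution whose numerators and denominators have at most $\tau h^{O(\nu)}$ bits.*

**THEOREM 2.3** ([1]). *The largest absolute value of an entry of $M^{-1}$, over invertible $q\times q$ matrices $M$ with entries $0,1$, is $q^{(1/2+o(1))q}$.*

We need the following consequence. For all large $q$ there is an invertible $q\times q$ matrix $E$ with entries $\pm1$ such that
$$\text{the first row of }E^{-1}\text{ is nonnegative and has sum }\chi\ge q^{q/3}.\tag{2.2}$$
Indeed, take an extremal $M$ of order $q-1$ and border $\mathbf 1\mathbf 1^T-2M$ by a row and a column of ones. By the Schur complement formula, the inverse contains $-\frac12M^{-1}$ as a submatrix. Permuting the columns and changing the signs of rows of the bordered matrix gives (2.2).

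The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. Solvability of a system of strict polynomial inequalities, with integer coefficients and exponents written in unary, is $\exists\mathbb R$-complete [14, Proposition 3.5].

## 3. MAIN RESULTS

Let $K=\{1,\dots,p\}$ and $I=\{1,\dots,m\}$. We study, at the origin, the problem
$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_i(x)\le0,\ i\in I,\quad x\in\mathbb R^n.\tag{P}$$
This is the problem of [2] without equality or set constraints.

*Assumption* 3.1. Every $f_k$ and $g_i$ has the form (2.1), with integer coefficients of absolute value at most $8$.

The *width* of (P) is the largest cardinality of a block. A *choice* $\mathcal D$ consists of convexificators $\partial^*f_k$ and $\partial^*g_i$ at $0$. Its set $\Lambda(\mathcal D)$ of strong KKT multipliers consists of the pairs $(\lambda,\mu)$ with
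$$0\in\sum_{k}\lambda_k\operatorname{co}\partial^*f_k+\sum_i\mu_i\operatorname{co}\partial^*g_i,\qquad\lambda_k>0,\quad\sum_k\lambda_k=1,\quad\mu_i\ge0.\tag{3.1}$$

We recall the following notions from [2]. By homogeneity, local and global efficiency of the origin coincide.

*Definition* 3.2. The origin is *isolated efficient* if, for some $M>0$, all feasible $x$ satisfy $\max_kf_k(x)\ge M\|x\|$. It is *properly efficient* if it minimizes a weighted sum of the objectives, with positive weights, over the feasible set.

*Definition* 3.3. A choice satisfies (CQ2) if for every $k\in K$ there is $d_k\ne0$ such that $\xi(d_k)<0$ for all $\xi\in\partial^*g_i$, $i\in I$, and all $\xi\in\partial^*f_s$, $s\ne k$.

A *selection* is a choice obtained by picking one point in the convex hull of each block of each function. By Lemma 2.1, the convex hulls of any choice $\mathcal D$ contain a selection. This selection satisfies (CQ2) if $\mathcal D$ does, and its multipliers belong to $\Lambda(\mathcal D)$. Hence lower bounds need only be proved for selections.

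We start with the usual estimate behind boundedness theorems.

**LEMMA 3.4.** *Suppose that, for each $k$, the values $\xi(d_k)$ in Definition 3.3 are at most $-\delta<0$, and that $\xi(d_k)\le L$ on $\partial^*f_k$. Then on $\Lambda(\mathcal D)$,*
$$\kappa(\lambda,\mu):=\frac{1+\|\mu\|_1}{\min_k\lambda_k}\le1+\frac L\delta.$$

*Proof.* Evaluating (3.1) at $d_k$ gives $0\le L\lambda_k-\delta(1-\lambda_k)-\delta\|\mu\|_1$. □

**PROPOSITION 3.5.** *Under Assumption 3.1, there is a choice satisfying (CQ2) with $\kappa\le1+8^{n+1}n\cdot n!$ on its multiplier set in each of the following cases:*

(i) *the Clarke subdifferentials satisfy (CQ2);*

(ii) *some choice satisfies (CQ2), and either $p=1$, or $p=2$ and $I=\emptyset$.*

*Proof.* In case (i), each Clarke subdifferential is the convex hull of some vectors from the blocks. In case (ii), each function is tested along at most one $d_k$. So we can select an element of each block and keep (CQ2). In both cases each $d_k$ can be taken to be a solution of a system $a(d)\le-1$ whose coefficients are integers bounded by $8$. By Cramer's rule there is a solution with $\|d\|_\infty\le8^nn!$. Apply Lemma 3.4. □

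We now prepare the lower bound. Let $p\ge2$, write $x=(y,z)\in\mathbb R^p\times\mathbb R^N$, and put $\sigma=y_1+\dots+y_p$. Call (P) *standard* if it satisfies Assumption 3.1, $f_k=y_k$, each $g_i$ has a single block, and the constraints include
$$-\sigma\le0,\qquad-y_k-\sigma\le0\quad(k\in K),\qquad\pm z_j-2\sigma\le0\quad(1\le j\le N).\tag{3.2}$$
Feasible points then satisfy $\|x\|_\infty\le p\sigma$. Therefore *the origin of a standard problem is both isolated and properly efficient*.

A *frame* is a tuple $(d_1,\dots,d_p)$ with $y(d_k)=e_k$. We view it as the matrix with *entries* $z_j(d_k)$, so the coordinates $z_j$ are *rows* and the indices $k$ are *columns*. A frame is *feasible* if all $g_i\le0$ on $\operatorname{co}\{d_1,\dots,d_p\}$, and *strictly feasible* if all $g_i<0$ there. For a selection $(\xi_i)_{i\in I}$ put
$$Q=\{x:\xi_i(x)\le0\ \ \forall i\},\qquad Q^\circ=\{x:\xi_i(x)<0\ \ \forall i\}.$$
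Since $g_i\le\xi_i$, frames in $Q$ are feasible and frames in $Q^\circ$ are strictly feasible.

**LEMMA 3.6.** *Let (P) be standard.*

(i) *If $Q$ contains $u_1,\dots,u_p$ with $y_s(u_k)<0$ for $s\neq k$, then $Q$ contains a frame. The same holds for $Q^\circ$.*

(ii) *A selection satisfies (CQ2) if and only if $Q^\circ$ contains a frame.*

(iii) *Some choice satisfies (CQ2) if and only if a strictly feasible frame exists.*

*Proof.* (i) Each $u_k$ is feasible and nonzero, so $\sigma(u_k)>0$. Scale it so that $y_k(u_k)=1$. Then $Y=(y_s(u_k))$ equals $\mathrm{Id}-W$, where $W$ is nonnegative with column sums less than $1$. Hence $Y^{-1}=\sum_{j\ge0}W^j$ is nonnegative. The columns of $(u_1,\dots,u_p)Y^{-1}$ form the required frame.

(ii) Necessity follows from (i). Conversely, given a frame in $Q^\circ$, the directions $d_k-\eta\sum_ld_l$ verify (CQ2) for small $\eta>0$.

(iii) Necessity follows from (ii). Conversely, suppose $g_i<0$ on $\operatorname{co}\{d_1,\dots,d_p\}$. By the minimax theorem, some convex combination $\xi_i$ of its forms is negative there. Apply (ii). □

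For $S\subset K$, to *impose* $\min(a_1,\dots,a_r)$ *on* $S$ means to add the constraint
$$\min(a_1,\dots,a_r)-8\sum_{k\notin S}y_k\le0.\tag{3.3}$$
We do this only with forms that contain no $y_k$, $k\notin S$, and whose $z$-coefficients have absolute sum at most $4$. In a feasible frame, $\min_\nu a_\nu\le0$ on the face $\operatorname{co}\{d_k:k\in S\}$, with strict inequality in a strictly feasible frame. Conversely, suppose that all entries lie in $(-2,2)$ and $\min_\nu a_\nu<0$ on that face. Then the left side of (3.3) is negative on the whole simplex, because each of its forms is negative at every $d_k$ with $k\notin S$.

An *arithmetic system* consists of variables, each assigned to a column, and relations of two kinds:

* (L) linear inequalities in variables of one column, with integer coefficients of absolute sum at most $4$ and constant term $0$ or $\pm1$;
* (M) inequalities $\gamma\delta\le\alpha\beta$ attached to two distinct columns $k,l$, where each of $\alpha,\gamma$ is $1$ or a variable of column $k$, and each of $\beta,\delta$ is $1$ or a variable of column $l$.

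A *solution* has values in $[0,1]$. A *strict solution* has values in $(0,1)$ and satisfies all relations strictly. The *load* is at most $\ell$ if each column has at most $\ell$ variables and at most $\ell$ attached relations (M).

**LEMMA 3.7.** *For an arithmetic system of load at most $\ell$ there is a standard problem of width at most two, with $5\ell$ rows, in which each variable is an entry of its column. Feasible frames give solutions, strictly feasible frames give strict solutions, and every strict solution comes from a strictly feasible frame. Besides (3.2), it has $O(1)$ constraints per variable and relation.*

*Proof.* Place the variables in distinct entries of $\ell$ rows. In a form imposed on $\{k\}$, represent a variable by its row and the constant $1$ by $y_k$. In this way impose the relations (L), and the bounds $0$ and $1$ for each variable.

Each relation (M) shares a column with at most $2\ell-2$ others. Colour these relations greedily with $2\ell$ colours so that relations of one colour use disjoint pairs of columns. Give each colour two new rows. For a relation $\gamma\delta\le\alpha\beta$ whose colour has rows $w,w'$, impose

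* $-w-\alpha$ and $\gamma-w'$ on $\{k\}$;
* $\delta-w$ and $-w'-\beta$ on $\{l\}$;
* $\min(w,w')$ on $\{k,l\}$.

In a feasible frame, at the point $\theta d_k+(1-\theta)d_l$ we have
$$w\ge(1-\theta)\delta-\theta\alpha,\qquad w'\ge\theta\gamma-(1-\theta)\beta.\tag{3.4}$$
If $\gamma\delta>\alpha\beta$, both right sides are positive when $\theta/(1-\theta)$ slightly exceeds $\beta/\gamma$. This is impossible. In a strictly feasible frame the inequalities (3.4) are strict, and $\theta/(1-\theta)=\beta/\gamma$ also excludes $\gamma\delta=\alpha\beta$.

Conversely, for a strict solution the minimum of the right sides of (3.4) is negative for every $\theta\in[0,1]$. Set
$$w(d_k)=-\alpha+\eta,\quad w(d_l)=\delta+\eta,\quad w'(d_k)=\gamma+\eta,\quad w'(d_l)=-\beta+\eta,$$
with $\eta>0$ small, and set all unused entries to zero. This frame is strictly feasible. □

The next lemma forces one entry to be positive but very small.

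**LEMMA 3.8.** *Let $R\ge1$ be an integer. In each case below there is a standard problem with $O(pR)$ constraints and a row $v$ such that some strictly feasible frame has $v(d_1)>0$, while every feasible frame has $v(d_1)\le2^{-T}$.*

(i) *$p\ge2$, the width is two, $N=20R$ and $T=2^{pR}$.*

(ii) *$p\ge2q+1$, $N=22R+2q+1$ and $T=\chi^R$, where $q$ and $\chi$ are as in (2.2).*

*Proof.* (i) Put variables $\varepsilon_j,\varepsilon'_j$ in the column congruent to $j+1$ modulo $p$, with relations
$$2\varepsilon_0\le1,\qquad\varepsilon_j'\le\varepsilon_{j-1},\qquad\varepsilon_j\le\varepsilon_{j-1}\varepsilon'_j\qquad(1\le j\le pR).$$
The load is at most $4R$, strict solutions exist, and every solution has $\varepsilon_{pR}\le2^{-2^{pR}}$. Apply Lemma 3.7 and let $v$ be the row of $\varepsilon_{pR}$.

(ii) *Construction.* Put $\varepsilon_0,\dots,\varepsilon_R$ in column $1$, with $2\varepsilon_0\le1$. The row $v$ will be that of $\varepsilon_R$. Stage $j$, for $1\le j\le R$, has its own variables $b_k,\pi_k$ in column $k$ for $2\le k\le2q+1$, a variable $s$ in column $1$, and a variable $s'$ in column $2q+1$. We suppress their index $j$. With $\pi_1=\varepsilon_{j-1}$, the relations are
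$$\pi_k\le\pi_{k-1}b_k,\qquad s\le s',\qquad ss'\le\pi_{2q+1},\qquad\varepsilon_j\le\pi_{2q+1}.\tag{3.5}$$
The load is at most $4R$, so Lemma 3.7 uses $20R$ rows. For $1\le i\le q$ let
$$S_i=\{2\nu:E_{i\nu}=1\}\cup\{2\nu+1:E_{i\nu}=-1\}.$$
We shall also force, in every stage,
$$\prod_{k\in S_i}b_k\le s\qquad(1\le i\le q).\tag{3.6}$$

To do so, add rows $v_1,\dots,v_{R+2q+1}$ and $w_1,\dots,w_R$, with their constraints (3.2). The rows $v_l$ are shared by all stages, each stage using one diagonal. Impose

* $-v_l$ on $K$, for every $l$;
* $b_k-v_{j+k}$ on $\{k\}$, for every variable $b_k$ of stage $j$;
* $w_j-s$ on $\{1\}$, and $w_j$ on $K\setminus\{1\}$, for every stage $j$.

Finally, for each stage $j$ and each $S_i=\{k_1<\dots<k_q\}$, impose on $\{1\}\cup S_i$ the minimum of the forms
$$a_0=y_1-y_{k_1},\qquad a_\nu=v_{j+k_\nu}-y_{k_{\nu+1}}\ \ (1\le\nu<q),\qquad a_q=v_{j+k_q}-w_j.\tag{3.7}$$

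*Feasible frames.* Suppose that (3.6) fails in a feasible frame. Then $b_k>0$ for $k\in S_i$. For $0<\theta<1$ put $c_1=\theta$ and $c_{\nu+1}=\theta b_{k_\nu}c_\nu$. At the point $d_1+\sum_\nu c_\nu d_{k_\nu}$,
$$a_0=1-\theta,\qquad a_\nu\ge(1-\theta)b_{k_\nu}c_\nu\ \ (1\le\nu<q),\qquad a_q\ge\theta^q\prod_{k\in S_i}b_k-s.$$
For $\theta$ near $1$ all these values are positive, contradicting feasibility. So (3.6) holds.

We claim that $\varepsilon_j\le\varepsilon_{j-1}^\chi$. We may assume $\pi_{2q+1}>0$, so that $\varepsilon_{j-1}$ and all $b_k$ are positive. Put $\omega_\nu=\log(b_{2\nu}/b_{2\nu+1})$ and $\Pi=\prod_{k=2}^{2q+1}b_k$. Then
$$(E\omega)_i=\log\Big(\Pi^{-1}\prod_{k\in S_i}b_k^2\Big).\tag{3.8}$$
By (3.5), $s^2\le\varepsilon_{j-1}\Pi$. Hence (3.6) gives $(E\omega)_i\le\log\varepsilon_{j-1}$ for all $i$, and (2.2) gives $\omega_1\le\chi\log\varepsilon_{j-1}$. Thus
$$\varepsilon_j\le\pi_{2q+1}\le b_2\le b_2/b_3\le\varepsilon_{j-1}^\chi.$$
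It follows that $\varepsilon_R\le2^{-\chi^R}$.

*A strictly feasible frame.* Start with $\varepsilon_0=1/4$ and $\eta_0=1/8$, and treat the stages in order. At stage $j$, take a large $\tau$ and choose $b_k\in(0,\eta_{j-1}/2]$ with $\omega=-\tau E^{-1}\mathbf 1$. This is possible because $\omega$ prescribes only ratios. Put
$$\pi_k=\tfrac12\pi_{k-1}b_k,\qquad s'=2s=\sqrt{\pi_{2q+1}},\qquad\varepsilon_j=\tfrac12\pi_{2q+1}.$$
Then (3.5) holds strictly. By (3.8), $s^{-2}\prod_{k\in S_i}b_k^2=4^{q+1}e^{-\tau}/\varepsilon_{j-1}$. So we can fix $\tau$, and afterwards $\eta_j\in(0,\eta_{j-1})$, such that
$$12\eta_j<4^q\prod_{k\in S_i}b_k<s/4\qquad(1\le i\le q).\tag{3.9}$$

Fill the first $20R$ rows by Lemma 3.7. For stage $j$ set $v_{j+k}(d_k)=2b_k$ and $w_j(d_1)=s/2$. Set the remaining entries of the rows $v_l$ to $\eta_R$, and those of the rows $w_j$ to $-\eta_R$. Only the constraints (3.7) remain to be checked. Note that every $v_l(d_k)$ is at most $1/8$, and is at most $\eta_j$ when $l-k>j$.

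Put $t_q=1$ and $t_{\nu-1}=4b_{k_\nu}t_\nu$. Then $t_{\nu-1}\le t_\nu/4$, so $t_0+\dots+t_\nu\le2t_\nu$. Also, $t_0$ is the middle term of (3.9). For $a=\sum_{\nu=0}^qt_\nu a_\nu$ we obtain
$$a(d_{k_\nu})\le-t_{\nu-1}+2b_{k_\nu}t_\nu+\frac18\sum_{\nu'<\nu}t_{\nu'}+\eta_j\sum_{\nu'>\nu}t_{\nu'}+\eta_R\le-\frac{t_{\nu-1}}4+3\eta_j<0,$$
and
$$a(d_1)\le t_0+2\eta_j-s/2<0.$$
Hence the minimum of the forms (3.7) is negative on its face, and the frame is strictly feasible. □

One more variable converts a small entry into extreme multipliers.

**LEMMA 3.9.** *Suppose that a standard problem has a strictly feasible frame with $v(d_1)>0$, and that $v(d_1)\le\varepsilon$ in every feasible frame. Put $\rho=y_2+\dots+y_p$. Add a row $w$, its constraints (3.2), and*
$$w-v-4\rho\le0,\qquad\min(w,\ w-y_1+\rho)\le0,\qquad\min(-w,\ -w+y_1-2\rho)\le0.\tag{3.10}$$
*In the resulting standard problem:*

(a) *some choice satisfies (CQ2);*

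(b) *every choice satisfying (CQ2) has a strong multiplier with $\|\mu\|_1\ge2/(p\varepsilon)$;*

(c) *every choice has a strong multiplier with $\min_k\lambda_k<\varepsilon$.*

*Proof.* It suffices to consider selections. For the last two constraints in (3.10), a selection picks
$$\xi=w-t(y_1-\rho),\qquad\xi'=-w+t'(y_1-2\rho),\qquad t,t'\in[0,1].$$
These forms are negative on a frame exactly when
$$t'<w(d_1)<t,\qquad-2t'<w(d_l)<-t\quad(l\ge2).\tag{3.11}$$

(a) Extend the given frame by $w(d_1)=5\theta$ and $w(d_l)=-7\theta$ for $l\ge2$. Then (3.11) holds with $t=6\theta$ and $t'=4\theta$. For small $\theta>0$ the extended frame is strictly feasible, and Lemma 3.6 applies.

(b) By Lemma 3.6, $Q^\circ$ contains a frame. From (3.11) and the first constraint in (3.10), we get $t'<t<2t'$ and $t'<w(d_1)<v(d_1)\le\varepsilon$. Now
$$(t-t')y_1+(2t'-t)\rho+\xi+\xi'=0.$$
The objectives have positive coefficients in this identity, with sum at most $(p-1)t'<p\varepsilon$. Dividing by that sum gives the required multiplier.

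(c) The constraint $-\sigma\le0$ provides a strong multiplier with all $\lambda_k=1/p$. For $k\in K$ consider the linear system
$$u\in Q,\qquad y(u)\le e_k-\varepsilon\mathbf 1\quad\text{(componentwise)}.\tag{3.12}$$
Suppose that it has no solution. By Farkas' lemma there are nonnegative $\lambda,\mu$ with $\sum_s\lambda_sy_s+\sum_i\mu_i\xi_i=0$ and $\lambda_k<\varepsilon\sum_s\lambda_s$. Adding a small positive multiple of the strong multiplier above and normalizing proves (c).

It remains to exclude that (3.12) has a solution $u_k$ for every $k$. In that case $Q$ contains a frame $(d_1,\dots,d_p)$, by Lemma 3.6. The point $u=u_1$ satisfies $\rho(u)\le-\varepsilon$ and $0<y_1(u)\le1$. The third constraint in (3.10) gives $w(u)\ge0$, and the first then gives $v(u)\ge4|\rho(u)|$. Put
$$u'=u+\sum_{l\ge2}|y_l(u)|\,d_l\in Q.$$
Then $y(u')=y_1(u)e_1$. Since $|v(d_l)|\le2$, we have $v(u')\ge2|\rho(u)|\ge2\varepsilon$. The feasible frame $(u'/y_1(u),d_2,\dots,d_p)$ contradicts the hypothesis. □

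We can now prove the lower bound.

**THEOREM 3.10.** *There is an absolute constant $c>0$ with the following property. Let $n\ge100$, $2\le p\le n/2$ and $B=2^{p^{cnp}}$. There is a problem (P) on $\mathbb R^n$ satisfying Assumption 3.1, with $p$ linear objectives and $O(np)$ concave constraints, such that:*

(a) *the origin is isolated and properly efficient, and some choice satisfies (CQ2);*

(b) *for every choice $\mathcal D$ satisfying (CQ2), some $(\lambda,\mu)\in\Lambda(\mathcal D)$ has $\|\mu\|_1\ge B$;*

(c) *for every choice $\mathcal D$, some $(\lambda,\mu)\in\Lambda(\mathcal D)$ has $\min_k\lambda_k\le1/B$.*

*With $B=2^{2^{cnp}}$ instead, the problem can be taken of width two.*

*Proof.* Let $R=\lfloor n/100\rfloor\ge n/200$ and $q=\lfloor p/5\rfloor$. Then
$$22R+2q+2\le0.42\,n+2\le n-p.$$
Thus there is room for either construction of Lemma 3.8, followed by Lemma 3.9. Any remaining rows are subject only to (3.2).

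Construction (i) has width two and $T=2^{pR}\ge2^{np/200}$. There is an absolute $p_0$ such that, for $p\ge p_0$, construction (ii) is available and $\chi\ge p^{p/20}\ge2^p$. It then gives $T\ge p^{np/4000}$. For $p<p_0$, construction (i) already gives $T\ge p^{c'np}$ with an absolute $c'>0$.

In all cases $T\ge2^p\ge4$. Hence, for $\varepsilon=2^{-T}$, both $1/\varepsilon$ and $2/(p\varepsilon)$ are at least $2^{T/2}\ge2^{\sqrt T}$. Lemma 3.9 completes the proof. □

With one more objective, constraints are not needed.

**COROLLARY 3.11.** *For the problems constructed in Theorem 3.10, put $G=\max_ig_i$. The unconstrained problem with objectives $f_1,\dots,f_p,G$ also has properties (a) and (c).*

*Proof.* Since $G\ge-\sigma$, the sum of the objectives is nonnegative. Their maximum is continuous, positively homogeneous and positive away from the origin. So the origin is properly and isolated efficient.

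Selections for $G$ are exactly selections for the $g_i$. If such a selection satisfies (CQ2) in the constrained problem, it does so in the new one, with the extra direction $(y,z)=(-\mathbf 1,0)$. Finally, a strong multiplier $(\lambda,\mu)$ of a selection has $\mu\ne0$. It yields the strong multiplier $(\lambda,\|\mu\|_1)/(1+\|\mu\|_1)$ of the new problem. □

*Remark* 3.12. (1) Like the boundedness statements of [2], Theorem 3.10 concerns the whole multiplier set. Our problems also have a small multiplier, with $\lambda_k=\|\mu\|_1=1/p$.

(2) Part (b) needs (CQ2). Selecting from each constraint a form that is negative on one fixed strictly feasible point gives $\|\mu\|_1\le2^{O(n\log n)}$, by the argument of Proposition 3.5. Part (c) applies to this choice too.

(3) The range of $p$ cannot be enlarged much. The directions that are negative on $\partial^*f_s$ and on all $\partial^*g_i$ form a convex set $U_s$. Under (CQ2), any $p-1$ of these sets meet. At an efficient point, all $p$ of them do not. Helly's theorem therefore forces $p\le n+1$.

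The next theorem shows that both rates in Theorem 3.10 are optimal up to the constant $c$.

**THEOREM 3.13.** *There is an absolute constant $C$ with the following property. Let (P) satisfy Assumption 3.1, with $p\ge2$ objectives, any number of constraints, and width at most $r$, where $r\ge2$. Put $h=\min(r,p)$. If some choice satisfies (CQ2), then some selection $\mathcal D$ satisfies (CQ2) and*
$$\frac{1+\|\mu\|_1}{\min_k\lambda_k}\le2^{h^{Cnp}}\qquad\text{for all }(\lambda,\mu)\in\Lambda(\mathcal D).$$

*Proof.* Let $\bar d=(\bar d_1,\dots,\bar d_p)$ verify (CQ2). For a block $A$ of a constraint put $K_A=K$, and for a block of $f_s$ put $K_A=K\setminus\{s\}$. By Lemma 2.1 the polyhedron
$$\Big\{t\in\mathbb R_+^A:\ \sum_{a\in A}t_a\,a(\bar d_k)\le-1\ \ \forall k\in K_A\Big\}$$
is nonempty. Let $\bar t$ be a vertex, with support $A'$. There is $K'\subset K_A$ with $|K'|=|A'|\le h$ such that the matrix $M(d)=(a(d_k))_{k\in K',\,a\in A'}$ is invertible at $\bar d$ and $M(\bar d)\bar t_{A'}=-\mathbf 1$. Define the polynomial vector
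$$t(d)=-\operatorname{sgn}\big(\det M(\bar d)\big)\operatorname{adj}\big(M(d)\big)\mathbf 1.$$
Then $t(\bar d)=|\det M(\bar d)|\,\bar t_{A'}$. So $\bar d$ satisfies
$$t_a(d)>0\quad(a\in A'),\qquad\sum_{a\in A'}t_a(d)\,a(d_k)<0\quad(k\in K_A).\tag{3.13}$$

Taken over all blocks, (3.13) is a system of strict homogeneous polynomial inequalities in $np$ variables. The degrees are at most $h$, and the coefficients are integers of $O(h\log(nh))$ bits. Apply Theorem 2.2 and clear denominators. This gives an integer solution $d$ such that $L:=8n\|d\|_\infty\le2^{h^{O(np)}}$.

Select $\xi_A=\sum_at_a(d)a/\sum_at_a(d)$. The values in (3.13) are integers, and $\sum_at_a(d)\le h\cdot h!\,L^{h-1}$. Hence
$$\xi_A(d_k)\le-\frac1{h\cdot h!\,L^{h-1}}\quad(k\in K_A),\qquad|\xi_A(d_k)|\le L\quad(k\in K).$$
This selection satisfies (CQ2), and Lemma 3.4 gives $\kappa\le1+h\cdot h!\,L^h$. □

Our construction also determines the difficulty of checking the hypothesis of [2].

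**THEOREM 3.14.** *Given the blocks of a problem satisfying Assumption 3.1, it is $\exists\mathbb R$-complete to decide whether some choice satisfies (CQ2). This remains true for two linear objectives, constraints that are minima of at most two linear forms, and an origin that is both isolated and properly efficient.*

*Proof.* The question is an existential sentence in the directions $d_k$ and the convex coefficients of a selection. So it belongs to $\exists\mathbb R$.

For hardness, take a system $P_i(X)>0$ of degree at most $D$, where $D\ge1$. Substitute $X_j=(u_j-u'_j)/u_0$, with all new variables positive. The polynomials $u_0^DP_i(X)$ are computed from $u_0=2u_0-u_0$ and the differences $u_j-u_j'$ by polynomially many additions, subtractions and multiplications. No constants are needed, since integer multiples are obtained by doubling and adding. Keep each intermediate value as a difference, using
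$$(U-U')(V-V')=(UV+U'V')-(UV'+U'V).$$
We obtain a circuit of polynomial size with only additions and multiplications, and with outputs $P_i^\pm$ such that $P_i^+-P_i^-=u_0^DP_i(X)$.

Take two copies of this circuit with common inputs, and assign a variable of column $1$ to each input and gate. In the lower copy, require each gate variable to be less than the sum or product of its arguments. In the upper copy, require it to be greater. Require also that the upper variable for $P_i^-$ be less than the lower variable for $P_i^+$. Replace $\gamma<\alpha\beta$ by $\beta'<\beta$ and $\gamma<\alpha\beta'$, with a new variable $\beta'$ in column $2$, and treat $\gamma>\alpha\beta$ symmetrically. All these conditions are strict forms of relations (L) and (M).

By monotonicity, a strict solution of this arithmetic system gives $P_i^-<P_i^+$, hence a solution $X$. Conversely, given $X$, scale the inputs so that all circuit values lie in $(0,1)$. Define the variables successively, with a factor $1-\eta$ at each step of the lower copy and $1+\eta$ in the upper copy. For small $\eta>0$ this is a strict solution. Lemmas 3.7 and 3.6(iii), with $p=2$, complete the reduction. □

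We close with a small problem in which (CQ2) can be met only by selecting forms strictly inside the blocks.

*Example* 3.15. Consider the standard problem in the variables $(y_1,y_2,w)$ with constraints (3.2) and
$$\min(w,\ w-y_1+y_2)\le0,\qquad\min(-w,\ -w+y_1-2y_2)\le0.$$
By (3.11) and Lemma 3.6, the selection with parameters $(t,t')$ satisfies (CQ2) exactly when $t'<t<2t'$. No pair in $\{0,1\}^2$ has this property. So the Clarke subdifferentials fail (CQ2), while the theorems of [2] apply with $(t,t')=(3/4,1/2)$. The further constraints in Theorem 3.10 leave such parameters available, but force them to be doubly exponentially small.
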